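# Identifiability of graph embedding from sparsely observed links: Graph strength determines the number of link states up to two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sasaki (2024) proved that $d$-dimensional latent vectors behind graph data are identifiable under a condition that requires the maximum link state $K$ to be at least $d$. We ask how far this requirement can be lowered when link weights are observed only on the edges of a graph $G$. For the bilinear link model used in that work, we answer the question on every connected graph up to an additive constant. If $\tau$ is the strength of $G$, a fractional tree-packing number, then the least $K$ giving identifiability for almost all parameters satisfies
$$\lceil d/\tau\rceil\le K^*\le\lceil (d-1)/\tau\rceil+2 .$$
Identifiability here is global, and the error term does not depend on the size or the degrees of $G$. The condition $K\ge d$ is optimal on trees, whereas about $2d/\lambda$ states are necessary and sufficient on well-connected graphs of degree $\lambda$. We also treat unknown link parameters, and construct examples in which the lower bound is not attained.

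## 1 Introduction

Latent variables cannot in general be recovered from a nonlinear mixture, even if they are independent (Hyvärinen and Pajunen, 1999). Nonlinear independent component analysis (ICA) restores identifiability through auxiliary data (Hyvärinen et al., 2019). A basic quantitative question is how much auxiliary data this takes.

Sasaki (2024) introduced a model in which the auxiliary datum is a link weight $w\in\{0,\dots,K\}$ between two nodes with latent vectors in $\mathbb R^d$. Corollary 5 of that paper proves identifiability under assumptions that include $K\ge d$. It uses the distribution of $w$ at every pair of data vectors. With that much information, $K=2$ already suffices for bilinear links, by simultaneous diagonalization (Leurgans et al., 1993). In rating or interaction data, however, each node is measured against only a few others. Link states then have to make up for missing pairs.

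This paper determines the rate of that exchange. For each connected graph $G$ of observed pairs, a single number $\tau(G)$ governs identifiability:
$$K\tau\ge d\ \text{ is necessary},\qquad (K-2)\tau\ge d-1\ \text{ is sufficient}.$$
The first statement is a parameter count. The second is our main result. It covers graphs with no short cycles, where there is no fully observed block to diagonalize. Some loss is unavoidable, since we show that the parameter count alone is insufficient for every $K$.

The proof starts from a second solution and adds artificial latent components. We show that a few of them turn any ambiguity into $2D$ independent tangent directions at a node, where $D$ is the enlarged dimension. Every edge is shared by at most two nodes, so summing over the graph gives more tangent directions than there are parameters.

## 2 Data generative model on an observation graph

Let $G=(V,E)$ be a connected simple graph with $n\ge2$ nodes. Node $a$ has a latent vector $\boldsymbol s_a=(s_a^{(1)},\dots,s_a^{(d)})$ and a data vector $\boldsymbol x_a=\boldsymbol f(\boldsymbol s_a)$. The mixing function $\boldsymbol f$ is an unknown smooth embedding with inverse $\boldsymbol g$. A weight $w_{ab}\in\{0,\dots,K\}$ is observed exactly when $ab\in E$. Thus a zero weight is an observation, and a non-edge is a missing value.

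Given the latent vectors, the weights are independent and satisfy
$$\log\frac{p(w_{ab}=k\mid \boldsymbol s_a,\boldsymbol s_b)}{p(w_{ab}=0\mid \boldsymbol s_a,\boldsymbol s_b)}=\sum_{i=1}^d\alpha_i^k s_a^{(i)}s_b^{(i)},\qquad k=1,\dots,K. \tag{1}$$
We call $A=(\alpha_i^k)$ the link parameters. Up to the choice of a reference state, (1) is the model in the experiments of Sasaki (2024). It has the linear form used in Proposition 4 of that paper. When $G$ is bipartite, its two sides may have different mixing functions, which gives the model of two latent vectors.

## 3 Identifiability theory

After fixing the definitions, we give the lower bounds and then the sufficient conditions.

### 3.1 Definition of identifiability

Let $\tilde{\boldsymbol g}$ be another inverse, and put $\tilde{\boldsymbol s}_a=\tilde{\boldsymbol g}(\boldsymbol x_a)$. It gives the same conditional distribution of the weights if and only if
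$$\sum_i\alpha_i^k\tilde s_a^{(i)}\tilde s_b^{(i)}=\sum_i\alpha_i^k s_a^{(i)}s_b^{(i)}\qquad\text{for all }k\text{ and all }ab\in E. \tag{2}$$
Any small displacement of finitely many distinct points extends to a diffeomorphism of $\mathbb R^d$. Hence every solution of (2) near $\boldsymbol s=(\boldsymbol s_a)_{a\in V}$ comes from an admissible mixing function.

We call $G$ **$(K,d)$-identifiable** if, for almost every $(A,\boldsymbol s)$, every solution of (2) satisfies
$$\tilde s_a^{(i)}\tilde s_b^{(i)}=s_a^{(i)}s_b^{(i)}\qquad\text{for all }i\text{ and all }ab\in E. \tag{3}$$
No restriction is placed on $\tilde{\boldsymbol s}$. If $G$ is not bipartite, (3) determines each component up to one sign. If $G$ is bipartite, it allows one scale per component on one side, with the reciprocal scale on the other. Identifiability persists as $K$ increases, and we write $K^*(G,d)$ for the least $K$ that gives it.

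For $E'\subset E$, let $\nu(E')$ count the bipartite components of $(V,E')$, including isolated nodes. The **strength** of $G$ is
$$\tau(G)=\min_{E':\ \nu(E')>\nu(E)}\ \frac{|E\setminus E'|}{\nu(E')-\nu(E)} .$$
For bipartite graphs this is the usual strength (Cunningham, 1985), and $\lfloor\tau\rfloor$ is the maximum number of edge-disjoint spanning trees (Tutte, 1961; Nash-Williams, 1961). In general, $\tau$ is at least one, at most the minimum degree, and at most $|E|/(n-1)$.

### 3.2 Lower bounds

**Theorem 1.**

1. If $K\tau(G)<d$, then for every $A$ and almost every $\boldsymbol s$, there are solutions of (2) arbitrarily close to $\boldsymbol s$ that violate (3).
2. Replace (1) by any model with positive, continuously differentiable probabilities $p(w\mid\boldsymbol s_a,\boldsymbol s_b)$. If $K|E|<dn-2d(d+1)$, then on an open dense set of configurations, the latent vectors are not determined even up to an affine map (one map for each side if $G$ is bipartite).

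Both parts are dimension counts, carried out in Appendix B. By the second part, no smooth link model can work with an average degree much below $2d/K$ on a large graph.

### 3.3 Identifiability with known link parameters

Our main theorem nearly reverses Theorem 1.

**Theorem 2.** The graph $G$ is $(K,d)$-identifiable under any one of the following conditions:

- **(A1)** $K\ge d$.
- **(A2)** $(K-2)\,\tau(G)\ge d-1$.
- **(A3)** $K=2$ and $\tau(G)\ge 8d$.

Consequently, for every connected graph $G$ and every $d$,
$$\left\lceil\frac d{\tau(G)}\right\rceil\le K^*(G,d)\le\left\lceil\frac{d-1}{\tau(G)}\right\rceil+2. \tag{4}$$

Appendix C proves this even for complex solutions of (2).

Condition (A1) is Sasaki's condition and is elementary here. It cannot be improved on any graph with $\tau=1$, such as a tree. Condition (A2) is the substantial part, and it shows that the relevant quantity is the product $K\tau$. Condition (A3) covers the smallest possible number of states. Indeed, $K=1$ fails whenever $d\ge2$, because one bilinear form has a continuous group of linear symmetries that mix the components. Hence $K^*=2$ when $d\ge2$ and $\tau\ge8d$.

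### 3.4 Identifiability with unknown link parameters

In practice $A$ is learned together with $\boldsymbol g$. We therefore allow arbitrary parameters $\tilde\alpha_i^k$ on the left-hand side of (2).

**Theorem 3.** Assume either (A3), or that some positive integer $h$ satisfies all of the following:

- **(B1)** $G$ has $h$ edge-disjoint spanning trees, and $\tau(G)\ge h$.
- **(B2)** $(K-2)(h-1)\ge d$.
- **(B3)** $n\ge hK^2$.

Then, for almost every $(A,\boldsymbol s)$, every $(\tilde A,\tilde{\boldsymbol s})$ with the same link distributions satisfies, after a permutation of its components,
$$\tilde\alpha_i^k\tilde s_a^{(i)}\tilde s_b^{(i)}=\alpha_i^k s_a^{(i)}s_b^{(i)}\qquad\text{for all }i,\ k\text{ and }ab\in E .$$
Thus the link parameters and the latent components are determined up to permutation and scales, with separate scales on the two sides if $G$ is bipartite.

See Appendix D for the proof. For bipartite graphs, the two parts of (B1) are equivalent and we may take $h=\lfloor\tau\rfloor$. Then (B2) agrees to leading order with the necessary condition $K\tau\ge d$ as $K$ and $\tau$ grow.

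## 4 Related works

Additive pair kernels appear in nonlinear ICA for dependent sources (Hyvärinen and Morioka, 2017; Hälvä et al., 2021). Those theorems use the kernel on a continuum of pairs, and they exclude models in which all components are bilinear.

Equation (1) is a CP tensor decomposition in which whole fibers are observed or missing. Sørensen and De Lathauwer (2019) studied this sampling scheme and gave rank conditions and an eigenvalue algorithm for sufficiently low rank. Kanatsoulis et al. (2019) treated patterns assembled from fully observed subtensors. For entrywise sampling, Ashraphijuo and Wang (2017) gave conditions through an auxiliary constraint tensor, and Cruickshank et al. (2023) gave a packing condition sufficient for local uniqueness. Hamaguchi and Tanigawa (2024) treated random entries at constant rank. We know of no earlier result that determines the number of slices needed for uniqueness on every graph within an additive constant.

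The case $K=1$, with linear symmetries factored out, is low-rank matrix completion (Singer and Cucuringu, 2010). Sufficient connectivity conditions are known there (Garamvölgyi et al., 2025).

Our proofs borrow several ideas. The comparison of tangent spaces at two solutions is due to Connelly (2005), and Appendix D uses a form of the Hessian criterion of Chiantini et al. (2014). The use of leading monomials is in the spirit of Draisma (2008), and the random ordering for (A3) follows an idea of Villányi (2025).

The exchange argument in Lemma 9 is a stationarity argument of the kind developed by Ådlandsvik (1988), Nenashev (2017), and Blomenhofer and Casarotti (2023). In the last of these, the loss in rank is the dimension of the whole variety, which would be of order $n$ here, and the ambient space must be an irreducible representation. The new step is to run the argument on the few edges leaving one node or one cluster, with Lemma 8 taking the place of irreducibility. This is why the error in (4) does not depend on $n$.

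## 5 Application to graph embedding with bounded degree

Edge connectivity gives a convenient way to check (A2).

**Corollary 4.** Let $G$ be $\lambda$-edge-connected. Assume that $G$ is bipartite, or that making it bipartite takes at least $\lambda/2$ edge deletions. Then $K^*(G,d)\le\lceil 2(d-1)/\lambda\rceil+2$. If $G$ is also $\lambda$-regular, then $K^*(G,d)\ge(2d/\lambda)(1-1/n)$.

*Proof.* Let $\nu(E')>\nu(E)$. If $(V,E')$ has $c\ge2$ components, then $|E\setminus E'|\ge\lambda c/2\ge\lambda\nu(E')/2$. If it is connected, then it is bipartite and $G$ is not, so $\nu(E')=1$ and $|E\setminus E'|\ge\lambda/2$. Hence $\tau\ge\lambda/2$. In the regular case, also $\tau\le\lambda n/(2(n-1))$. Now apply (4). ∎

For example, take $d=100$ and a 20-regular graph as in Corollary 4. Then $10\le K^*\le12$, whereas Sasaki's condition asks for $K\ge100$. With unknown link parameters, $K=14$ suffices once $n\ge1960$.

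The conclusion extends from the nodes to the whole function $\boldsymbol g$. Take a growing sequence of nested non-bipartite graphs satisfying (A2), with latent vectors drawn independently from a positive density. The latent vectors are almost surely dense. By continuity, $\boldsymbol g$ is then determined everywhere up to the signs of its components, even if the degrees stay bounded.

## 6 Illustration on complete and complete bipartite graphs

The experiments of Sasaki (2024) that vary $K$ use the complete graph with $n=10000$ and $d=6$. Its strength far exceeds $8d$, so by Theorem 3 any three link values identify the latent vectors almost surely. From three values on, the poor recovery reported for small $K$ is therefore not caused by non-identifiability of the link model.

Unbalanced graphs, on the other hand, have an obstruction that the parameter count misses. Let $G_{m,N}$ be the complete bipartite graph with sides of sizes $m$ and $N$.

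**Proposition 5.** If $(K-1)m+2\le d\le Km-1$, then $G_{m,N}$ is not $(K,d)$-identifiable for any $N$. Nevertheless, $\tau(G_{m,N})\to m$ as $N\to\infty$, so that $K\tau(G_{m,N})>d$ for large $N$.

Appendix E gives the construction. For large $N$ these graphs have $K^*\ge\lceil d/\tau\rceil+1$. Taking $d=(K-1)m+2$ with $m$ large also shows that the constant $2$ in (A2) cannot be replaced by any constant below $1$.

## 7 Conclusion

For bilinear links, the number of link states needed for identifiable graph embedding is $\lceil d/\tau(G)\rceil$ up to an additive error of two. An error of one does occur, and we leave open whether an error of two does. We have not optimized the constant in (A3). The results concern uniqueness given the link distributions, so estimation from finitely many draws remains a separate problem.

## Appendix A. Useful lemmas

For $F\subset E$, put $R_F=\{1,\dots,K\}\times F$. Functions on $R_E$ are multiplied pointwise, and $|_F$ denotes restriction to $R_F$. A function on $E$ is regarded as a function on $R_E$ that does not depend on $k$.

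A **term** is a function $q(k,ab)=\alpha^ks_as_b$ with parameters in $\mathbb C^K\times\mathbb C^V$. A list of terms is **generic** if all its parameters are algebraically independent over $\mathbb Q$. Almost all real parameters give a generic list. The entries of a term are distinct squarefree monomials. Hence $d$ generic terms are linearly independent on any subset of $R_E$ with at least $d$ elements.

The first two lemmas are standard.

**Lemma 6.** Let $\phi:\mathbb C^N\to\mathbb C^M$ be a polynomial map defined over a countable field $\mathbb F\subset\mathbb C$, and let $\Sigma$ be the closure of its image. Suppose the coordinates of $z$ are algebraically independent over $\mathbb F$. If $\phi(\tilde z)=\phi(z)$, then the image of $\mathrm d\phi(\tilde z)$ is the tangent space of $\Sigma$ at $\phi(z)$.

*Proof.* Consider the singular locus of $\Sigma$ and the closure of the image of $\{\operatorname{rank}\mathrm d\phi<\dim\Sigma\}$. Both are proper closed subsets of $\Sigma$ defined over $\mathbb F$; for the second, see Hartshorne (1977, III.10.6). Their preimages are proper closed sets defined over $\mathbb F$, so they do not contain $z$. ∎

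**Lemma 7.** If $d\le(K-1)(m-1)$, then every rank-one matrix in the span of $d$ generic rank-one $K\times m$ matrices is a multiple of one of them.

This is the trisecant lemma (Chiantini and Ciliberto, 2002, Proposition 2.6) applied to the variety of rank-one matrices, whose codimension is $(K-1)(m-1)$.

**Lemma 8.** Let $(\mu_r)_{r\in R}$ be distinct squarefree monomials. Let $y:R\to\mathbb C$ take each value at most $D$ times, and let $z_1,\dots,z_D$ be independent copies of the variables. Then the matrix with the $2D$ rows $(\mu_r(z_j))_r$ and $(y_r\mu_r(z_j))_r$ has rank $\min(|R|,2D)$.

*Proof.* Discard columns so that $|R|\le2D$, and use induction on $D$. If $y$ is constant or $R$ is empty, then $|R|\le D$, and the rows $(\mu_r(z_j))_r$ already have rank $|R|$.

Otherwise choose $r$ in a largest level set of $y$. Give weights close to $1$ to the variables of $\mu_r$ and weights close to $-1$ to the others, in such a way that all the monomials have distinct weights. Then $\mu_r$ is the heaviest. Let $\mu_{r'}$ be the heaviest monomial with $y_{r'}\ne y_r$.

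Every level set of $y$ in $R\setminus\{r,r'\}$ has at most $D-1$ elements. Indeed, if a level set not containing $r$ has $D$ elements, then there are only two level sets and $r'$ lies in that one. By induction, the columns $R\setminus\{r,r'\}$ have a nonzero minor of order $|R|-2$ in rows with $j<D$.

Append the two rows of $z_D$ and the columns $r,r'$. Expanding along these two rows gives
$$\sum_{\{u,u'\}\subset R}\pm(y_u-y_{u'})\,\mu_u(z_D)\mu_{u'}(z_D)\,\Delta_{uu'},$$
where the minors $\Delta_{uu'}$ do not involve $z_D$, and $\Delta_{rr'}\neq0$. Any pair with $y_u\ne y_{u'}$ has a member whose value differs from $y_r$. Therefore $\{r,r'\}$ is the unique heaviest such pair, and its contribution cannot cancel. ∎

Next, fix subspaces $\mathfrak t,\mathcal Y\subset\mathbb C^{R_E}$ spanned by rational vectors, with $1\in\mathcal Y$. For a list $q_1,\dots,q_m$ of terms, define
$$T=\sum_j\mathfrak t\,q_j,\qquad Z=\{z\in\mathbb C^{R_E}:\mathfrak t z\subset T\},\qquad U_i=\{y\in\mathcal Y: yq_i\in Z\}.$$
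We use three facts about these spaces.

**(F1)** Each $U_i$ contains $1$, does not depend on the order of the other terms, and can only grow when a term is appended. It is unchanged when all terms are multiplied by the same nowhere-zero function.

**(F2)** Any two generic lists of equal length are related by a field automorphism of $\mathbb C$, and such an automorphism preserves $\mathfrak t$ and $\mathcal Y$. So the dimensions of these spaces and of their restrictions depend only on the length of the generic list.

For a generic list of length $d$, call $r,r'\in R_E$ equivalent if $y(r)=y(r')$ for all $y\in U_i$. By the same argument, this relation depends neither on the list nor on $i$. We call its equivalence classes simply **classes**. Some $y\in U_1$ has exactly the classes as its level sets, because $U_1$ is not a finite union of proper subspaces.

**(F3)** If $\eta\in\mathfrak t$ is a function on $E$, $H\subset E$, and $F=H\cap\operatorname{supp}\eta$, then
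$$\dim T|_H\ge\dim T|_{H\setminus F}+\dim Z|_F. \tag{5}$$
Indeed, $(\eta Z)|_H$ is a subspace of $T|_H$ that vanishes on $H\setminus F$ and has dimension $\dim Z|_F$.

The following lemma is the core of the paper.

**Lemma 9.** Let $F\subset E$ and $D\ge\max(d,\ d+\dim\mathcal Y|_F-2)$. Suppose that every class has at most $D$ elements in $R_F$. Then, for a generic list of length $D$,
$$\dim Z|_F\ge\min(K|F|,2D).$$

*Proof.* Take a generic list of length $d$ and a function $y\in U_1|_F$ whose level sets have at most $D$ elements. We claim that this same $y$ belongs to $U_i|_F$ for every generic list of length $D$ and every $i$.

Let $u_m=\dim U_1|_F$ for generic lists of length $m$. If $u_d=1$, then $y$ is constant and the claim holds. Otherwise
$$2\le u_d\le u_{d+1}\le\dots\le u_{D+1}\le D-d+2 .$$
These $D-d+2$ integers take at most $D-d+1$ values. So $u_m=u_{m+1}$ for some $m$ with $d\le m\le D$.

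For a generic list of length $m$, append a fresh generic term and then delete one of $q_2,\dots,q_m$. Neither operation changes $U_1|_F$, by inclusion and equality of dimensions. Repeating this, we may replace $q_2,\dots,q_m$ by fresh terms $\hat q_2,\dots,\hat q_m$.

Let $q_1',\dots,q_m'$ be another generic list, and choose the $\hat q_j$ generic over both lists. By (F1), the lists
$$(q_1,\hat q_2,\dots,\hat q_m)\quad\text{and}\quad(q_1',\ \hat q_2q_1'/q_1,\dots,\hat q_mq_1'/q_1)$$
have the same $U_1$. The terms $\hat q_jq_1'/q_1$ are again generic over both original lists, so they can be exchanged for $q'_2,\dots,q'_m$. Thus $U_1|_F$ is the same subspace for all generic lists of length $m$. It contains $y$ because $m\ge d$, and the claim follows because $m\le D$.

Finally, choose a list of length $D$ that is generic over the field generated by the values of $y$. Then $Z|_F$ contains $q_i|_F$ and $y\,q_i|_F$ for all $i$. Lemma 8 gives the bound for this list, and (F2) gives it for every generic list. ∎

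The last lemma is needed only for (A3).

**Lemma 10.** Let $K=2$ and $H\subset E$. Let $\eta_1,\dots,\eta_N\in\mathfrak t$ be functions on $E$, with $N\ge1$, and put $F_j=H\cap\operatorname{supp}\eta_j$. Assume:

1. $|F_j|\ge8d$, $|F_j\cap F_l|\le2d$ for $l\ne j$, and no edge lies in three of the $F_j$.
2. $\dim Z|_F=2|F|$ whenever $F\subset F_j$ and $|F|\le2d$.

Then $\dim T|_H>3dN$.

*Proof.* Give the indices independent uniform times in $[0,1]$. Let $J_j$ count the edges of $F_j$ that lie in no earlier $F_l$. Applying (5) in time order gives
$$\dim T|_H\ge\sum_j2\min(J_j,2d).$$

Fix $j$ and condition on its time being $1-u$. Partition $F_j$ into the sets $F_j\cap F_l$ and the remaining single edges. Write the sizes of the parts as $2d\,c_l$, so that $c_l\le1$ and $\sum_lc_l\ge4$. Let $\epsilon_l$ indicate that part $l$ is counted in $J_j$. These indicators are independent, with means at least $u$. Hence
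$$\mathbb E\min\Big(\sum_lc_l\epsilon_l,1\Big)\ge1-\mathbb E\prod_l(1-c_l\epsilon_l)\ge1-e^{-4u}.$$
The integral of the last expression over $u\in[0,1]$ exceeds $3/4$. So each summand $2\min(J_j,2d)$ has expectation greater than $3d$. ∎

## Appendix B. Proof of Theorem 1

For part 1, let $X(E')$ be the space of functions $\xi$ on $V$ with $\xi_a+\xi_b=0$ for all $ab\in E'$. Its dimension is $\nu(E')$. Choose $E'$ attaining $\tau(G)$, and put
$$\tilde s_a^{(i)}=e^{\xi_{i,a}}s_a^{(i)},\qquad \xi_1,\dots,\xi_d\in X(E')\ \text{real}.$$
The equations (2) on $E'$ hold automatically, and $K|E\setminus E'|$ equations remain.

The Jacobian of the remaining equations at $\xi$ equals the Jacobian at $0$ for the rescaled configuration. For almost every $\boldsymbol s$ its rank at $0$ is maximal, and hence constant near $0$. So near $0$ the solutions form a manifold of dimension at least
$$d\nu(E')-K|E\setminus E'|>d\nu(E).$$
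The solutions that satisfy (3) form $X(E)^d$, which has dimension only $d\nu(E)$.

For part 2, the log-odds define a $C^1$ map $\mathbb R^{dn}\to\mathbb R^{K|E|}$. Its rank is locally constant on an open dense set, where its fibers are locally manifolds of dimension at least $dn-K|E|$. The affine images of one configuration lie in a linear space of dimension at most $2d(d+1)$. ∎

## Appendix C. Proof of Theorem 2

Let $(A,\boldsymbol s)$ be generic, with terms $q_1,\dots,q_d$. For a complex solution of (2), define its **ratios**
$$y_i(ab)=\frac{\tilde s_a^{(i)}\tilde s_b^{(i)}}{s_a^{(i)}s_b^{(i)}},\qquad\text{so that}\qquad\sum_i(y_i-1)q_i=0. \tag{6}$$
Let $E_0$ be the set of edges at which all ratios of all solutions equal $1$. Suppose, for a contradiction, that $E_1=E\setminus E_0$ is nonempty.

**Step 1: Ratios cannot be constant on a large set.** Let $C\subset E_1$ be nonempty, and suppose all ratios of all solutions are constant on $C$. Then
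$$K|C|<d. \tag{7}$$
Otherwise the $q_i|_C$ are linearly independent, and (6) forces $C\subset E_0$. Taking $C$ to be one edge settles (A1). From now on, $K<d$.

**Step 2: The remaining degrees of freedom.** Let $\mathcal Y$ consist of all functions on $E$. Let $\mathfrak t$ consist of the functions $\eta(ab)=\xi_a+\xi_b$ with complex $\xi\in X(E_0)$. Then $\dim\mathfrak t=\nu(E_0)-\nu(E)$.

The space $\mathfrak t$ is spanned by functions $\eta_B$, one for each bipartite component $B$ of $(V,E_0)$. For $\eta_B$, the function $\xi$ equals $1$ and $-1$ on the two sides of $B$ and vanishes elsewhere. Each edge lies in the support of at most two of the $\eta_B$.

Moreover, $\mathfrak t$ does not vanish at any $e\in E_1$. If it did, the incidence vector of $e$ would be a rational combination of those of $E_0$. Clearing denominators would show that every ratio $y_i(e)$ is a root of unity. Then (6) at $e$ would be a polynomial relation among the parameters with algebraic coefficients. Genericity would force $y_i(e)=1$ for all $i$, so $e\in E_0$.

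Put $\rho(H)=\dim\mathfrak t|_H$. The definition of strength now gives
$$|E_1|\ge\tau\,\rho(E_1)>0. \tag{8}$$
For a nonempty $H\subset E_1$, at least $\rho(H)\ge1$ of the $\eta_B$ are nonzero on $H$. So one of them satisfies
$$1\le|H\cap\operatorname{supp}\eta_B|\le2|H|/\rho(H). \tag{9}$$

**Step 3: Every ratio $y_i$ lies in $U_i$.** Let $\phi$ send a configuration to its log-odds (1), together with all the products $s_a^{(i)}s_b^{(i)}$ for $ab\in E_0$. This map is defined over $\mathbb Q(A)$, and every solution satisfies $\phi(\tilde{\boldsymbol s})=\phi(\boldsymbol s)$.

Let $\eta\in\mathfrak t$ come from $\xi\in X(E_0)$. The tangent vector $(\xi_a\tilde s_a^{(i)})_a$ in component $i$ is mapped by $\mathrm d\phi(\tilde{\boldsymbol s})$ to $(\eta y_iq_i,0)$. By Lemma 6, this is also the image of a tangent vector at $\boldsymbol s$. Write that vector as $(\xi_{j,a}s_a^{(j)})_{j,a}$. The zero in the second block says that each $\xi_j$ lies in $X(E_0)$. Hence $\eta y_iq_i\in\sum_j\mathfrak tq_j$, which means $y_i\in U_i$.

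All ratios are therefore constant on each class. By (7), each class has fewer than $d$ elements in $R_{E_1}$.

From now on, $T$ and $Z$ refer to a generic list of a length $D\ge d$ chosen below. Lemma 9 gives
$$\dim Z|_F\ge\min(K|F|,2D)\qquad\text{for }F\subset E_1,\ |F|\le D-d+2. \tag{10}$$
On the other hand, the definition of $T$ gives
$$\dim T|_H\le D\rho(H). \tag{11}$$

**Step 4: Contradiction under (A2).** Here $3\le K<d$. Take $D=\lceil K(d-2)/(K-2)\rceil$. Then
$$d\le D<\frac{K(d-1)}{K-2}\le K\tau,\qquad\lceil2D/K\rceil\le D-d+2 .$$
By the last inequality, the bound in (10) holds for every $F\subset E_1$, since a larger $F$ can be restricted to $\lceil2D/K\rceil$ of its edges.

By (8), there is an inclusion-minimal $H\subset E_1$ with
$$\varepsilon:=K|H|-D\rho(H)>0 .$$
For each nonempty proper subset $H'$ of $H$, minimality and (9) give a nonempty set $F=H'\cap\operatorname{supp}\eta_B$ with $K|F|\le2D$. Induction using (5) and (10) then shows that $\dim T|_{H'}=K|H'|$.

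For $H$ itself, there is an $\eta\in\mathfrak t$ such that $F=H\cap\operatorname{supp}\eta$ is nonempty and $K|F|<2D+\varepsilon$:

- If $\rho(H)=1$, any $\eta$ that is nonzero on $H$ works, because $K|H|=D+\varepsilon$.
- If $\rho(H)=2$, take $\eta$ nonzero on $H$ and vanishing at one of its edges. Then $K|F|<K|H|=2D+\varepsilon$.
- If $\rho(H)\ge3$, then (9) gives $K|F|\le2D+2\varepsilon/3$.

Now (5) and (10) yield
$$\dim T|_H\ge K|H\setminus F|+\min(K|F|,2D)>K|H|-\varepsilon=D\rho(H),$$
which contradicts (11).

**Step 5: Contradiction under (A3).** Take $D=3d-2$. By (8), there is a minimal nonempty $H\subset E_1$ with $|H|\ge8d\,\rho(H)$. Consider the nonempty sets $F_B=H\cap\operatorname{supp}\eta_B$. There are at least $\rho(H)$ of them. Since $\rho(H\setminus F_B)\le\rho(H)-1$, minimality gives $|F_B|\ge8d$.

For every solution, $\tilde s_a^{(i)}/s_a^{(i)}$ is constant on each side of $B$, because it is inverted along each edge of $E_0$. The edges joining two components $B$ and $B'$ fall into four types, according to the sides containing their endpoints. All ratios are constant on each type. Hence (7) gives $|F_B\cap F_{B'}|<2d$.

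Finally, (10) supplies the second assumption of Lemma 10, since $4d\le2D$. That lemma gives $\dim T|_H>3d\,\rho(H)$, which contradicts (11).

Thus $E_0=E$ in all cases. The bounds (4) follow from (A2) and Theorem 1. ∎

## Appendix D. Proof of Theorem 3

Let $q_1,\dots,q_d$ be generic, and suppose that $\sum_j\tilde q_j=\sum_iq_i=:\theta$ for some terms $\tilde q_1,\dots,\tilde q_d$. This time take
$$\mathfrak t=\mathcal Y=\{(k,ab)\mapsto\beta_k+\xi_a+\xi_b\},\qquad\dim\mathfrak t\le n+K-1 .$$

**Step 1: Each $\tilde q_j$ lies in $\sum_iU_iq_i$.** Let $\phi_j$ send the vector of all parameters to the $j$-th term. Put $\phi=\sum_j\phi_j$, and let $\Sigma$ be the closure of its image. At the true parameters, the image of $\mathrm d\phi$ is $T$. By Lemma 6, $T$ is the tangent space of $\Sigma$ at $\theta$, and it is also the image of $\mathrm d\phi$ at the alternative parameters $\tilde z$. In particular, $\mathrm d\phi_j(\tilde z)$ takes values in $T$, and we can write $\tilde q_j=\sum_iy_iq_i$ with $y_i\in\mathfrak t$.

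Let $P$ be a polynomial vanishing on $\Sigma$, with Hessian $Q$ at $\theta$. The map $\phi+\epsilon\phi_j$ takes values in $\Sigma$ for every $\epsilon$, so $\mathrm dP(\phi)[\phi_j]=0$ identically. Differentiating at $\tilde z$ in a direction $v$ gives
$$Q(\mathrm d\phi(\tilde z)v,\tilde q_j)=-\mathrm dP(\theta)[\mathrm d\phi_j(\tilde z)v]=0 .$$
Hence $Q(T,\tilde q_j)=0$.

Fix $i$ and $\eta\in\mathfrak t$. The point $\sum_l\exp(\epsilon y_l+\epsilon'\delta_{il}\eta)\,q_l$ lies in $\Sigma$ for all $\epsilon,\epsilon'$. Applying $P$ and taking the mixed derivative at zero gives
$$\mathrm dP(\theta)[\eta y_iq_i]=-Q(\eta q_i,\tilde q_j)=0 .$$
This holds for every such $P$, so $\eta y_iq_i\in T$. Thus $y_i\in U_i$.

**Step 2: Some class is large on a star.** A star is a set $F$ of edges with a common node, and it satisfies $\dim\mathcal Y|_F\le K+|F|-1$. Put
$$(D,m)=(Kh-1,\ 2h-1)\ \text{ under (B1)–(B3)},\qquad(D,m)=(3d-1,\ 2d)\ \text{ under (A3)}.$$
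In both cases, $D\ge d+K+m-3\ge d$ and $Km\le2D$, and hence $m\le D$.

We claim that some class has more than $D$ elements in $R_F$, for some star $F$ with $|F|\le m$. Suppose not, and pass to a generic list of length $D$. By Lemma 9, $\dim Z|_F=K|F|$ for all such stars.

Under (B1)–(B3), let $H$ be the union of the $h$ spanning trees. Every nonempty subset of $H$ has a node of degree between $1$ and $2h-1$. Repeated use of (5), followed by (B3), gives
$$\dim T\ge Kh(n-1)>(Kh-1)(n+K-1).$$

Under (A3), every degree is at least $8d$. Lemma 10, applied to the indicator functions of the $n$ full stars, gives
$$\dim T>3dn\ge(3d-1)(n+1).$$

Both conclusions contradict $\dim T\le D\dim\mathfrak t$, which proves the claim.

**Step 3: Recovery of the link parameters.** Return to lists of length $d$. The class found in Step 2 has more than $|F|$ elements in $R_F$. So it contains $(k,e)$ and $(k',e)$ for some $e$ and some $k\ne k'$. Thus $\beta_k=\beta_{k'}$ for every element of $U_i$. Permuting the states preserves $\mathfrak t$ and genericity, so by (F2) the same holds for all pairs of states.

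The class therefore meets $R_F$ in a set of the form $R_{F'}$, with $K|F'|\ge D+1$. This gives $|F'|\ge h$ in the first case and $|F'|\ge d+1$ in the second. In both cases, $d\le(K-1)(|F'|-1)$.

All elements of all the $U_i$ are constant on $R_{F'}$. By Step 1, each $\tilde q_j|_{F'}$ therefore lies in the span of the generic rank-one matrices $q_i|_{F'}$. It has rank at most one, so by Lemma 7 it is a multiple of one of them. The $q_i|_{F'}$ are linearly independent, and the two sums agree. Hence, after a permutation, $\tilde q_i|_{F'}=q_i|_{F'}$ for every $i$.

It follows that $\tilde\alpha_i^k=\gamma_i\alpha_i^k$ with $\gamma_i\ne0$. Then $(\sqrt{\gamma_i}\,\tilde s_a^{(i)})$ is a complex solution of (2). Either (A2) or (A3) holds, so Appendix C gives $\tilde q_i=q_i$ on all of $R_E$. ∎

## Appendix E. Proof of Proposition 5

Collect the latent vectors of the side of size $m$ in an $m\times d$ matrix $S$. Let $C(S)$ be the $Km\times d$ matrix with entries $\alpha_i^ks_a^{(i)}$. It has rank $d$ for generic parameters. The log-odds at a node $b$ on the other side form the vector $C(S)\boldsymbol s_b$.

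The map from $S$ to the column space of $C(S)$ takes values in a Grassmannian of dimension $d(Km-d)\le d(m-2)$. Near a generic $S$, its fibers are therefore manifolds of dimension at least $2d$. Column rescalings of $S$ account for only $d$ dimensions. Choose $\tilde S$ near $S$ in the same fiber that is not a rescaling, and solve $C(\tilde S)\tilde{\boldsymbol s}_b=C(S)\boldsymbol s_b$ for each $b$. The result satisfies (2) and violates (3).

It remains to compute the strength. By symmetry, a uniformly random spanning tree contains each edge with probability $(m+N-1)/(mN)$. Every spanning tree has at least $\nu(E')-1$ edges outside $E'$. Taking expectations gives $\tau\ge mN/(m+N-1)$, and $E'=\emptyset$ gives equality. This tends to $m$. ∎
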